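# Gaussian approximation of the multivariate spatial rank at the univariate rate, under a moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $R_P$ be the spatial rank of a probability measure $P$ over $\mathbb R^n$, and let $P_N$ be the empirical measure of $N$ observations from $P$. We couple $\sqrt N(R_{P_N}-R_P)$ with its Gaussian limit so that the uniform error exceeds $C_n(\log(NL_N)+t)/\sqrt N$ with probability at most $e^{-t}$. Here $L_N$ measures the range of scales present in $P$. It grows at most polynomially when some positive power and some negative power of the distance between two distinct observations are integrable. This holds, for instance, when $P$ has a bounded density and a moment of some positive order. For all such $P$, the Komlós–Major–Tusnády inequality therefore holds in every dimension at the univariate rate $N^{-1/2}\log N$. This rate is optimal when $P$ has a density bounded away from zero and infinity on some ball. Through the PDE that recovers $P$ from $R_P$, the same coupling controls all linear statistics with Schwartz test functions at once, including kernel density estimators at all bandwidths.

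**MSC2020 subject classifications:** Primary 60F17, 62G30; secondary 62G07, 62H05.

**Keywords and phrases:** Spatial ranks, Spatial quantiles, Strong approximation, Hungarian construction, Stein coefficients.

## 1. Introduction

Much of univariate nonparametric inference rests on two facts about the cumulative distribution function (cdf). First, the underlying measure is its derivative, so that any linear statistic can be read from the cdf by integration by parts. Second, by the theorem of Komlós, Major and Tusnády (KMT) [15], the normalized empirical cdf can be coupled with its Gaussian limit with a uniform error of order $N^{-1/2}\log N$ and exponential tails. Together, these facts let one replace a sample by a Gaussian process in problems such as density estimation, where weak convergence is of no help.

The second fact is lost for the usual multivariate cdf. For the uniform law on the square, Tusnády [21] obtained the rate $N^{-1/2}\log^2N$; see also [3]. For the uniform law on the cube of $\mathbb R^n$, Beck [2] proved a lower bound of order $N^{-1/2}(\log N)^{(n-1)/2}$, which rules out the univariate rate when $n\ge4$.

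For classes of sets and functions of bounded variation, the Haar-based constructions of [19], [20] and [13] give rates close to $N^{-1/(2n)}$. The work closest to ours is that of Cattaneo and Yu [5]. For Lipschitz classes, and laws that are regular transforms of the uniform law on a cube, they obtain $N^{-1/n}\sqrt{\log N}+N^{-1/2}\log N$. This is the univariate rate when $n\le2$. They leave $n\geq3$ open, noting that it seems to require higher-order expansions for which no coupling was available. See [4] for recent couplings under more general assumptions.

Here we replace the cdf by the *spatial rank* [7, 14],
$$R_P(x)=\int_{\mathbb R^n}K(x-z)\,dP(z),\qquad K(x)=\frac{x}{|x|}\,\mathbb I[x\ne0].$$
It characterizes $P$ [14], as does its norm [10], and it can be estimated uniformly at a dimension-free rate [9]. Konen [16] established the analogue of the first fact above:
$$P=\mathscr L_n(R_P),\qquad \mathscr L_n=\gamma_n(-\Delta)^{\frac{n-1}2}\nabla\cdot,$$
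for an explicit constant $\gamma_n$. Thus $R_P$ is $n$ derivatives smoother than $P$ in dimension $n$, as the cdf is in dimension one.

We prove the analogue of the second fact. Under a weak moment condition on interpoint distances, the spatial rank satisfies the KMT inequality in every dimension with a single logarithm. The measure may have unbounded support, and it may be singular or discrete. Konen's PDE then transfers the inequality to smooth linear statistics. In particular, kernel density estimators with Schwartz kernels attain the univariate rate for all $n$.

We keep the dyadic conditioning of [15], but couple all Haar coefficients of one level *jointly*, so that their errors cancel against smooth functions. Each level then costs a constant. Several ingredients are borrowed:

- the Stein coefficient of a sum of signs and a uniform variable is due to Chatterjee [6];
- Lemma 5.1 modifies the interpolation used by Ledoux, Nourdin and Peccati [18];
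- smoothing by summands that were already made Gaussian goes back to Sakhanenko (see [11]);
- the expansion in Lemma 6.1 follows the fast multipole method [12].

Section 2 states the results, and Sections 3 and 4 collect notation and standard tools. The coupling for one level is built in Section 5, and Section 6 gives the geometric estimates. The levels are assembled in Section 7. Section 8 treats the consequences and optimality.

## 2. Main results

Throughout, $X,X',X_1,\dots,X_N$ are independent with law $P$, and $P_N=N^{-1}\sum_i\delta_{X_i}$. A *$P$-bridge* $\mathbb G_P$ is a centered Gaussian process on $L^2(P)$ with covariance $\mathrm{Cov}(f(X),g(X))$. We set $\mathbb B_P(x)=\mathbb G_P(K(x-\cdot))$, componentwise, and
$$\Delta_N=\sup_{x\in\mathbb R^n}\big|N\big(R_{P_N}(x)-R_P(x)\big)-\sqrt N\,\mathbb B_P(x)\big|.$$

**Definition 2.1** (Spread). *Let $L_N(P)$ be the infimum of the numbers $L\ge2$ for which some $\rho>0$ satisfies*
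$$\mathbb P[0<|X-X'|<\rho]+\mathbb P[|X-X'|>L\rho]\le N^{-2}.$$

The spread is finite for every $P$ and is invariant under similarities.

**Theorem 2.2.** *Let $n\geq1$. There is a constant $C_n$ such that, for every Borel probability measure $P$ over $\mathbb R^n$ and every $N\ge2$, the sample and a $P$-bridge can be constructed on one probability space with*
$$\mathbb P\big[\Delta_N>C_n\big(\log (NL_N(P))+t\big)\big]\le e^{-t}\qquad\text{for all }t\geq0.$$
*In particular, assume that for some $\alpha\in(0,1]$,*
$$A:=\mathbb E\big[|X-X'|^{\alpha}\big]\;\mathbb E\big[|X-X'|^{-\alpha}\,\mathbb I[X\ne X']\big]<\infty. \tag{1}$$
*Then, with a larger $C_n$,*
$$\mathbb P\big[\Delta_N>C_n\big(\alpha^{-1}\log((1+A)N)+t\big)\big]\le e^{-t}\qquad\text{for all }t\geq 0 .$$

Suppose that $P$ has a moment of some positive order. Then (1) holds for small $\alpha$ in each of these cases:

- $P$ has a density in some $L^p$ with $p>1$;
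- more generally, all balls of radius $r$ have mass $O(r^\delta)$ for some $\delta>0$;
- $P$ is carried by a lattice.

For the uniform law on $[0,1]$, Theorem 2.2 is the KMT inequality. When $n=1$, the quantile transform removes the dependence on $L_N(P)$. We do not know whether it can be removed when $n\ge2$.

Let $\mathscr L_n^*=-\gamma_n\nabla(-\Delta)^{(n-1)/2}$ be the formal adjoint of $\mathscr L_n$. (The minus sign is omitted in [16].) The seminorm $\|\mathscr L_n^*\psi\|_{L^1}$ is invariant under translations and dilations. When $n=1$ it is half the total variation of $\psi$.

**Corollary 2.3** (Linear statistics). *In Theorem 2.2, a version of $\mathbb G_P$ satisfies*
$$\Big|\sum_{i=1}^N\big(\psi(X_i)-\mathbb E\psi(X)\big)-\sqrt N\,\mathbb G_P(\psi)\Big|\le\|\mathscr L_n^*\psi\|_{L^1}\,\Delta_N$$
*simultaneously for all real Schwartz functions $\psi$.*

For example, let $\psi_{x,h}=\psi((\cdot-x)/h)$ and $\hat f_h(x)=(Nh^n)^{-1}\sum_i\psi_{x,h}(X_i)$. Under (1),
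$$\sqrt{Nh^n}\big(\hat f_h(x)-\mathbb E\hat f_h(x)\big)=h^{-n/2}\,\mathbb G_P(\psi_{x,h})+\frac{O_{\mathbb P}(\log N)}{\sqrt{Nh^n}},$$
where the term $O_{\mathbb P}(\log N)$ is uniform over all $x\in\mathbb R^n$ and all $h>0$.

For $|u|<1$, let $Q_P(u)$ denote a spatial quantile, that is, a minimizer of $x\mapsto\mathbb E[|x-X|-|X|]-(u,x)$. Let $J_{R_P}$ be the Jacobian matrix of $R_P$.

**Corollary 2.4** (Quantiles). *Let $n\ge2$ and $\beta<1$. Assume that $P$ has a bounded density and a moment of some positive order. Under the coupling of Theorem 2.2,*
$$\sup_{|u|\le\beta}\Big|\sqrt N\big(Q_{P_N}(u)-Q_P(u)\big)+J_{R_P}(Q_P(u))^{-1}\,\mathbb B_P(Q_P(u))\Big|=O_{\mathbb P}\Big(\frac{\log N}{\sqrt N}\Big).$$

**Proposition 2.5** (Optimality). *Assume that, on some ball, $P$ has a density bounded away from zero and infinity. There is $c_P>0$ such that $\mathbb P[\Delta_N\ge c_P\log N]\to1$ for every sequence of couplings.*

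## 3. Notations

- Unless stated otherwise, $c,C>0$ depend only on $n$ and may change from line to line.
- Inner products and norms in Hilbert spaces are written $(\cdot,\cdot)$ and $|\cdot|$.
- The $L^q$ norm of a random variable is $\|\cdot\|_q$. The letter $q$ always denotes an even integer $q\geq2$.
- The letters $g$ and $\varepsilon$ denote standard Gaussian variables and uniform random signs, or vectors of independent copies of them. Products of vectors are taken coordinatewise.
- We put $\mathcal M=\{2\cdot4^k:k=0,1,2,\dots\}$.

## 4. Brief review of four tools

### 4.1. Superposition

Let $(Y_t)_{0\le t\le t_0}$ be random vectors whose laws depend continuously on $t$. Suppose that
$$\frac d{dt}\mathbb E\phi(Y_t)=\mathbb E\big(F_t(Y_t),\nabla\phi(Y_t)\big)$$
for all smooth compactly supported $\phi$, and that $\int\mathbb E|F_t(Y_t)|^2dt<\infty$. By [1, Theorem 8.2.1], there is a random integral curve of $F$ with the same time marginals. Its endpoints couple $Y_0$ and $Y_{t_0}$. By Minkowski's inequality, this coupling satisfies
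$$\|(Y_0-Y_{t_0},d)\|_q\le\int_0^{t_0}\|(F_t(Y_t),d)\|_q\,dt\quad\text{for all vectors $d$ and all } q. \tag{2}$$

### 4.2. Bounded differences

Let $\Phi$ be a function of independent variables $Z_i$. Suppose that replacing $z_i$ by $z_i'$ changes $\Phi$ by at most $\rho_i(z_i,z_i')$. Symmetrizing each increment of the Doob martingale gives
$$\mathbb E\,e^{\theta(\Phi-\mathbb E\Phi)}\le\prod_i\mathbb E\cosh\big(\theta\rho_i(Z_i,Z_i')\big), \tag{3}$$
where $Z_i'$ is an independent copy of $Z_i$.

### 4.3. Carleson embedding

Let $I$ range over the cells of finitely many nested partitions. Suppose that the numbers $\omega_I\ge0$ satisfy $\sum_{I\subset I_0}P(I)\omega_I\le CP(I_0)$ for every cell $I_0$. Then, for all real numbers $a_I$,
$$\int\Big|\sum_I\omega_Ia_I\mathbb I[z\in I]\Big|^qdP(z)\le(Cq)^q\sum_IP(I)\omega_I|a_I|^q. \tag{4}$$
To see this, let $q'=q/(q-1)$, let $h_I$ be the $P$-average over $I$ of a function $h$, and let $h^*$ be its maximal function. Integration over level sets gives $\sum_IP(I)\omega_I|h_I|^{q'}\le C\int(h^*)^{q'}dP$. Doob's inequality and duality give (4).

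### 4.4. Entropy

Let $\mathcal K$ be the class of all components of the functions $K(x-\cdot)$. Their subgraphs form a semialgebraic family. Hence $\mathcal K$ is a suitably measurable VC-subgraph class, with $L^2$ covering numbers at most $(C/\delta)^C$ at radius $\delta\le1$.

We use a version of $\mathbb G_P$ that is uniformly continuous on $\mathcal K$ for the $L^2(P)$ metric. Let $\sigma\ge N^{-1/2}$. The standard maximal and concentration inequalities [8, Chapters 2 and 3] show that, with probability at least $1-e^{-t}$,
$$\sup_{\substack{f,f'\in\mathcal K\\ \|f-f'\|_{L^2(P)}\le\sigma}}\Big(N|(P_N-P)(f-f')|+\sqrt N|\mathbb G_P(f-f')|\Big)\le C\Big(\sigma\sqrt{N(\log N+t)}+\log N+t\Big). \tag{5}$$

## 5. Coupling independent coordinates jointly

Let $\mathcal S$ be a finite set of *sites*. Let $(u_I)_{I\in\mathcal S}$ be linearly independent vectors in a Hilbert space $H$, and put $Uw=((u_I,w))_{I\in\mathcal S}$. In this section we assume $|u_I|\le C_*$ and consider vectors $|w|\le C_*$. Constants may depend on $C_*$, which will later depend only on $n$.

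Given variances $v_I>0$, let $V=\mathrm{diag}(v)$ and $\Sigma=U^*VU$. Define
$$r_\lambda(I)=\big(u_I,\lambda(\Sigma+\lambda)^{-1}w\big),\qquad r_*(I)=\sup_{\lambda\in2^{\mathbb Z}}|r_\lambda(I)|,\qquad s(I)^2=\sum_{\lambda\in2^{\mathbb Z}}\frac{r_\lambda(I)^2}\lambda .$$
Both $r_*(I)$ and $s(I)$ are seminorms in $w$. By the spectral theorem,
$$r_*(I)\le C|w|,\qquad\sum_Iv_Is(I)^2=\sum_{\lambda\in2^{\mathbb Z}}\big(w,\lambda\Sigma(\Sigma+\lambda)^{-2}w\big)\le C|w|^2. \tag{6}$$

Let $Y\in\mathbb R^{\mathcal S}$ and $\tau\in[0,\infty)^{\mathcal S}$ be random vectors with finite moments of all orders. We call $\tau$ a *Stein coefficient* of $Y$ if
$$\mathbb E[Y_I\phi(Y)]=\mathbb E[\tau_I\partial_I\phi(Y)]$$
for all $I$ and all smooth $\phi$ with polynomially bounded gradient.

**Lemma 5.1.** *For each $w$ and each $\mu\in\mathcal M$, there are deterministic vectors $\ell_I\in\mathbb R^{\mathcal S}\times\mathbb R$ with*
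$$|\ell_I|\le C\min\big(r_*(I),\sqrt\mu\,s(I)\big) \tag{7}$$
*and the following property. Any $Y$ with a Stein coefficient $\tau$ can be coupled with $G\sim\mathcal N(0,V)$ so that, for all $w$, $\mu$ and $q$,*
$$\|(Y-G,Uw)\|_q\le C\sqrt q\Big(\sqrt\mu+\frac{\|\Phi_\mu\|_q}{\sqrt\mu}\Big),\qquad\text{where }\ \Phi_\mu=\Big|\sum_I(\tau_I-v_I)\ell_I\Big|. \tag{8}$$

**Proof of Lemma 5.1.** *Step 1: splitting the diagonal.* Fix $I$, and let $e_I$ be the corresponding basis vector. The Gram matrix $\Gamma=UU^*$ is invertible. For $k\in\mathbb Z$, put
$$h_k=VU(\Sigma+4^k)^{-1}u_I=V\Gamma(V\Gamma+4^k)^{-1}e_I .$$
Then $h_k\to e_I$ as $k\to-\infty$ and $h_k\to0$ as $k\to\infty$, both geometrically fast. Moreover $(e_I-h_k,Uw)=r_{4^k}(I)$. Define
$$M_I=\sum_{k\in\mathbb Z}(e_I-h_k)(h_{k-1}-h_{k+1})^T .$$
Telescoping gives $M_I+M_I^T=2e_Ie_I^T$. The spectral theorem gives
$$\sum_k4^k\big|V^{-1/2}(h_{k-1}-h_{k+1})\big|^2\le C\sum_{\lambda\in4^{\mathbb Z}}\big(u_I,\lambda^3\Sigma(\Sigma+\lambda)^{-4}u_I\big)\le C.$$
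By the Cauchy–Schwarz inequality,
$$|V^{-1/2}M_I^TUw|^2\le C\sum_{\lambda\in4^{\mathbb Z}}\frac{r_\lambda(I)^2}{\lambda}. \tag{9}$$

*Step 2: the coupling.* Let $M=\sum_I(\tau_I-v_I)M_I$. Let $G'\sim\mathcal N(0,V)$ be independent of $(Y,\tau)$, and put $Y_t=Y\cos t+G'\sin t$ for $0\le t\le\pi/2$. The Stein identity and Gaussian integration by parts give
$$\frac d{dt}\mathbb E\phi(Y_t)=-\sin t\cos t\;\mathbb E\,\mathrm{tr}\big(M\nabla^2\phi(Y_t)\big)=-\cos t\;\mathbb E\big(MV^{-1}G',\nabla\phi(Y_t)\big).$$
Apply (2) with $F_t(Y_t)=-\cos t\,\mathbb E[MV^{-1}G'\mid Y_t]$. By Jensen's inequality, the resulting coupling satisfies
$$\|(Y-G,d)\|_q\le\|(MV^{-1}G',d)\|_q\le\sqrt q\,\big\||V^{-1/2}M^Td|\big\|_q\quad\text{for all }d\in\mathbb R^{\mathcal S}. \tag{10}$$

*Step 3: the estimate.* Let $w'=\Sigma(\Sigma+\mu)^{-1}w$, so that $Uw=Uw'+r_\mu$. Define
$$\ell_I=\big(\sqrt\mu\,V^{-1/2}M_I^TUw',\ r_\mu(I)^2\big).$$
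Replacing $w$ by $w'$ turns $r_\lambda$ into $\frac{\lambda}{\lambda-\mu}(r_\lambda-r_\mu)$. For $\lambda\in4^{\mathbb Z}$ we have $|\lambda/(\lambda-\mu)|\le2\min(1,\lambda/\mu)$. Also $\sum_{\lambda\in4^{\mathbb Z}}\lambda^{-1}\min(1,\lambda/\mu)^2\le C/\mu$. So (9) gives (7) for the first component of $\ell_I$. For the second, use $|r_\mu|\le\min(r_*,\sqrt\mu\,s)$ and $r_*\le C$.

By (10), the contribution of $Uw'$ to (8) is at most $\sqrt{q/\mu}\,\|\Phi_\mu\|_q$. For the contribution of $r_\mu$, we bound $Y$ and $G$ separately. The Gaussian variable $(G,r_\mu)$ has variance $\sum_Iv_Ir_\mu(I)^2\le C\mu$. The Stein identity for $\phi(y)=(y,r_\mu)^{q-1}$ and Hölder's inequality give
$$\|(Y,r_\mu)\|_q^2\le q\Big\|\sum_I\tau_Ir_\mu(I)^2\Big\|_{q/2}\le q\,(C\mu+\|\Phi_\mu\|_q).$$
These bounds imply (8). ■

Call $\tau$ *admissible* if its coordinates are independent and, with $v_I=\mathbb E\tau_I$,
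$$\mathbb E\,e^{\theta(\tau_I-v_I)}\le e^{Cv_I\theta^2}\qquad\text{for }|\theta|\le c.$$
This inequality holds whenever $\tau_I$ is a sum of independent variables with values in $[0,C]$. Sites with $v_I=0$ play no role and are discarded.

**Lemma 5.2.** *If $\tau$ is admissible and $\mu\in\mathcal M\cap[q,4q]$, the right side of (8) is at most $Cq$.*

**Proof of Lemma 5.2.** By (6) and (7), $|\ell_I|\le C$ and $\sum_Iv_I|\ell_I|^2\le C\mu$. Hence $\mathbb E\Phi_\mu\le C\sqrt\mu$, and (3) gives $\mathbb E e^{c\Phi_\mu}\le e^{C\mu}$. Therefore $\|\Phi_\mu\|_q\le C(\mu+q)$. ■

Discrete variables have no Stein coefficient, so they need a further argument. Write $Y\approx Y'$ if there is a coupling such that, for all $w$ and $q$,
$$\|(Y-Y',Uw)\|_q\le Cq\log\big(2+\#\{I:(u_I,w)\ne0\}\big).$$
By gluing, we may chain a bounded number of such relations. They are also preserved by taking mixtures and by adding the same independent vector to both sides. The two lemmas show that $Y\approx\mathcal N(0,V)$ whenever $Y$ has an admissible Stein coefficient.

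**Proposition 5.3.** *Let $S_I$, $I\in\mathcal S$, be independent centered binomial variables with parameters $N_I\geq0$ and $p_I\le1/2$. Then $S\approx\mathcal N\big(0,\mathrm{diag}(N_Ip_I(1-p_I))\big)$.*

**Proof of Proposition 5.3.** A centered real variable $Y$ satisfies
$$\mathbb E[Y\phi(Y)]=\int\phi'(y)\,\mathbb E\big[Y\,\mathbb I[Y>y]\big]\,dy.$$
Together with the Gaussian tail bound, this gives two facts.

- The variable $\varepsilon+g$ has a Stein coefficient with values in $[0,C]$.
- If $\beta$ is Bernoulli with parameter $2p\le1$, then $\beta(1+g)/2-p$ has a Stein coefficient with values in $[0,C]$.

For the second fact, let $\varphi$ be the density of $(1+g)/2$. At $y=z-p$, the weight in the integral equals $2p\int_z^\infty(u-p)\varphi(u)du$ if $z>0$, and $2p\int_{-\infty}^z(p-u)\varphi(u)du$ if $z<0$. Both are at most $2pC\varphi(z)$. We take the coefficient to be zero when $\beta=0$.

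*Step 1: $\varepsilon\approx g$.* Give each site an independent class $\kappa_I\geq 1$ with $\mathbb P[\kappa_I=k]=2^{-k}$. Let $\beta^k=(\mathbb I[\kappa_I=k])_I$. Conditionally on $\kappa$, couple successively the laws of
$$\beta^k\varepsilon+2^{-k/2}g,\qquad\beta^k(\varepsilon+g),\qquad\sqrt2\,\beta^kg,\qquad2^{-(k-1)/2}g. \tag{11}$$
The middle coupling comes from the first fact and Lemmas 5.1 and 5.2. The other two come from Lemma 5.1, applied to the Gaussian vector $\beta^kg$ with $\tau=\beta^k$ and $v_I=2^{-k}$. Since $\beta^k$ is admissible, we can integrate the $q$th power of (8) over $\kappa$ and use Lemma 5.2. Thus each of the three errors, tested against $Uw$, has $L^q$ norm at most $Cq$.

Choose $m$ with $2^m\ge\#\mathcal S$, and take an independent standard Gaussian vector $g^m$. For $k=m,\dots,1$, use the chain (11) to draw $2^{-(k-1)/2}g^{k-1}$ given $\kappa$ and $\beta^k\varepsilon+2^{-k/2}g^k$. This is legitimate by induction: given $\kappa$, the vector $g^k$ is standard Gaussian and independent of the signs of class at most $k$.

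Put $D_k=\beta^k\varepsilon+2^{-k/2}g^k-2^{-(k-1)/2}g^{k-1}$. For every $0\le k_0\le m$,
$$\varepsilon-g^0=\sum_{k=1}^{k_0}D_k+\mathbb I[\kappa>k_0]\,\varepsilon-2^{-k_0/2}g^{k_0}.$$
Given $w$, take the least $k_0$ such that $Uw$ has at most $2^{k_0}$ nonzero entries, and test this identity against $Uw$. The sum contributes at most $Cqk_0$. The last two terms have variance at most $C$, and contribute at most $Cq$ by Bernstein's inequality and the Gaussian moment bound.

*Step 2: sums of signs.* Fix integers $A_I\ge1$. Let $Z_I$ be a sum of $A_I-1$ signs, and let $\xi_I$ be uniform on $[-1,1]$, all independent. We claim that
$$Z+\varepsilon\ \approx\ Z+g\ \approx\ Z+\xi+\sqrt{2/3}\,g\ \approx\ \sqrt A\,g .$$
The first relation is Step 1. The second holds because $\xi_I+\sqrt{2/3}\,g_I$ has the Stein coefficient $(1-\xi_I^2)/2+2/3$.

For the third, integration by parts gives the scalar identity $\mathbb E[\varepsilon\phi(\varepsilon+\xi)]=\mathbb E[(1-\varepsilon\xi)\phi'(\varepsilon+\xi)]$, as in [6]. Hence $Z+\xi+\sqrt{2/3}\,g$ has the Stein coefficient
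$$\tau_I=A_I-1-Z_I\xi_I+(1-\xi_I^2)/2+2/3\ \geq 0.$$
This has mean $A_I$, and it is admissible by Hoeffding's lemma.

*Step 3: binomial variables.* Let $A_I$ be binomial with parameters $N_I$ and $2p_I$. Then $S_I$ has the law of $\frac12(A_I+\sum_{i\le A_I}\varepsilon_{I,i})-N_Ip_I$. Applying Step 2 conditionally on $A$, on the sites where $A_I\geq1$, gives
$$S\approx\Big(\tfrac12\big(A_I+\sqrt{A_I}\,g_I\big)-N_Ip_I\Big)_I .$$
In law, the $I$th coordinate on the right is a sum of $N_I$ independent copies of $\beta(1+g)/2-p_I$, each of variance $p_I(1-p_I)$. By the second fact, this vector has an admissible Stein coefficient. The result follows. ■

## 6. Dyadic boxes and localization

In this section $P$ is carried by $[0,1)^n$. Let $\mathcal D_j$ be the partition of this cube obtained by halving all boxes $j$ times, cycling through the coordinate directions.

Label the two children $I^0,I^1$ of a box $I$ so that $P(I^1)\le P(I^0)$. Call $I$ a *site* if $P(I^1)>0$. For a site, put
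$$p_I=\frac{P(I^1)}{P(I)},\qquad d_I(f)=\mathbb E[f(X)\mid X\in I^1]-\mathbb E[f(X)\mid X\in I^0].$$
Sums over $I$ range over sites.

Let $\mathcal Z_x$ be the set of functions $f$ with $|f|\le1$ that are of class $\mathscr C^{n+1}$ away from $x$ and satisfy
$$|\partial^\nu f(z)|\le|z-x|^{-|\nu|},\qquad |\nu|\le n+1 .$$
The components of $cK(x-\cdot)$ belong to $\mathcal Z_x$.

### 6.1. One level

Fix $j$, and rescale the coordinates so that the boxes of $\mathcal D_j$ become unit cubes. Up to bounded distortion, this is a dilation by $2^{j/n}$. The derivative bounds therefore persist, up to a constant factor.

For a cube $B$, give the polynomials of degree at most $n$, modulo constants, the norm
$$|\pi|_B^2=\frac1{\mathrm{vol}(B)}\int_B|\nabla\pi|^2.$$
There is $C_0\ge1$, depending only on $n$, such that $\sup_B|\nabla\pi|\le C_0|\pi|_B$. Put $b=\lceil64C_0^2\rceil$, and define $\eta\le1/6$ by $b^\eta=2$.

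For $a\ge0$, let $\mathcal B_a$ consist of the cubes $b^a(\nu+[0,1)^n)$, $\nu\in\mathbb N^n$, that contain a site of $\mathcal D_j$. Let $H_B=\mathbb R$ if $B\in\mathcal B_0$, and let $H_B$ be the above polynomial space otherwise. On $H=\bigoplus_a\bigoplus_{B\in\mathcal B_a}H_B$, define $u_I$ by
$$(u_I,y)=y_I+\sum_{a\ge1}b^{-a/2}\,d_I\big(y_{B_a(I)}\big),$$
where $B_a(I)$ is the cube of $\mathcal B_a$ that contains $I$. The vectors $u_I$ are linearly independent. Since $|d_I(\pi)|\le\sqrt n\sup_I|\nabla\pi|$, they satisfy $|u_I|\le C$.

**Lemma 6.1.** *For every $f\in\mathcal Z_x$, there is $w\in H$ with $(u_I,w)=d_I(f)$ for all sites $I\in\mathcal D_j$, and*
$$|w_B|\le Cb^{-a/2}\varrho_B^{-n-1}\quad\text{for }B\in\mathcal B_a,\qquad\text{where }\varrho_B=1+b^{-a}\,\mathrm{dist}(x,B). \tag{12}$$
*In particular, $|w|\le C$.*

**Proof of Lemma 6.1.** Let $\pi_B$ be the Taylor polynomial of degree $n$ of $f$ at the center of $B$ if $\varrho_B\ge2$, and let $\pi_B=0$ otherwise. Write $\hat B\in\mathcal B_{a+1}$ for the parent of $B\in\mathcal B_a$. Set
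$$w_I=d_I(f-\pi_{\hat I}),\qquad w_B=b^{a/2}(\pi_B-\pi_{\hat B})\quad(a\ge1).$$
Since $\pi_{B_a(I)}=0$ for large $a$, the sum $(u_I,w)$ telescopes to $d_I(f)$.

Suppose that $\varrho_{\hat B}\ge2$. Then $\varrho_B\ge2$, and the distances from $x$ to $B$ and to $\hat B$ are comparable. Taylor's formula bounds $|\nabla(f-\pi_B)|$ and $|\nabla(f-\pi_{\hat B})|$ on $B$ by $Cb^{-a}\varrho_B^{-n-1}$, which gives (12).

If instead $\varrho_{\hat B}<2$, then $\varrho_B\le C$. In that case (12) follows from $|f|\le1$ and $\sup_B|\nabla\pi_B|\le Cb^{-a}$. ■

The next lemma shows that $r_*$ and $s$ concentrate near $x$, however uneven the variances are. In the original coordinates, define
$$\varpi_I=\big(1+2^{j/n}\,\mathrm{dist}(x,I)\big)^{-\eta},\qquad I\in\mathcal D_j .$$

**Lemma 6.2** (Localization). *Let $w$ be as in Lemma 6.1. For any variances $v_I>0$,*
$$r_*(I)\le C\varpi_I,\qquad\sum_{I\in\mathcal D_j}\frac{v_Is(I)^2}{\varpi_I}\le C .$$

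**Proof of Lemma 6.2.** First let $w$ be a unit vector in a single space $H_B$, with $B\in\mathcal B_a$. For $k>a$, let $B^k\in\mathcal B_k$ be the ancestor of $B$. The vector $y=\lambda(\Sigma+\lambda)^{-1}w$ satisfies $|y|\le1$ and
$$y+\lambda^{-1}\sum_Iv_Ir_\lambda(I)u_I=w. \tag{13}$$

Fix $k>a$. Let $H^{\rm out}$ be the sum of the spaces $H_{B'}$ with $B'\not\subset B^k$. Define $\mathcal R:H^{\rm out}\to H_{B^k}$ by
$$\mathcal Rz=\sum_{k'>k}b^{-(k'-k)/2}z_{B^{k'}} .$$
Then $\|\mathcal R\|\le C_0(b-1)^{-1/2}\le1/4$.

If $I\not\subset B^k$, then $u_I\in H^{\rm out}$. If $I\subset B^k$, the projection of $u_I$ on $H^{\rm out}$ equals $\mathcal R^*(u_I)_{B^k}$. Project (13) on $H_{B^k}$ and on $H^{\rm out}$, and compare the two equations. This gives
$$y^{\rm out}=\lambda(\Sigma^{\rm out}+\lambda)^{-1}\mathcal R^*y_{B^k},\qquad\Sigma^{\rm out}=\sum_{I\not\subset B^k}v_I\,u_I\otimes u_I. \tag{14}$$
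In particular $|y_{B^{k+1}}|\le|y_{B^k}|/4$. Hence $|y_{B^k}|\le4^{a+1-k}$ for every $\lambda$.

Now expand $y_{B^k}$ in (14) in a fixed orthonormal basis of $H_{B^k}$. The dimension of this space depends only on $n$. Apply (6), with $\Sigma^{\rm out}$ in place of $\Sigma$, to the image under $\mathcal R^*$ of each basis vector. We obtain
$$\max_{I\not\subset B^k}r_*(I)\le C4^{a-k},\qquad\sum_{I\not\subset B^k}v_Is(I)^2\le C16^{a-k}. \tag{15}$$

For $k\geq a$ and $I\subset B^{k+1}$, we have $1/\varpi_I\le C(\varrho_Bb^k)^\eta=C\varrho_B^\eta2^k$. Use (6) on $B^{a+1}$, and (15) on each set $B^{k+1}\setminus B^k$ with $k>a$. This gives
$$\max_I\frac{r_*(I)}{\varpi_I}+\Big(\sum_I\frac{v_Is(I)^2}{\varpi_I}\Big)^{1/2}\le C2^a\varrho_B^\eta .$$
The left side is a seminorm in $w$. For the vector of Lemma 6.1, it is therefore at most
$$C\sum_a2^ab^{-a/2}\sum_{B\in\mathcal B_a}\varrho_B^{\eta-n-1}\le C.\qquad■$$

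### 6.2. All levels

**Lemma 6.3.** *For every $x$, every $J$ and every box $I_0$,*
$$\sum_{j<J}\ \sum_{I\in\mathcal D_j,\ I\subset I_0}P(I)\,p_I\,\varpi_I\le CP(I_0).$$

**Proof of Lemma 6.3.** Call $I\in\mathcal D_j$ *near* if $2^{j/n}\mathrm{dist}(x,I)\le1$. Along the boxes containing a given point, the distance to $x$ does not decrease. So the weights $\varpi_I$ of those that are not near are dominated by a geometric series. These boxes contribute at most $CP(I_0)$.

The parent of a near box is near. Hence the near boxes inside $I_0$ form a tree, with at most $W=W(n)$ boxes per level. Take a longest branch from the root. For $I$ on this branch, $P(I)p_I=\min(P(I^0),P(I^1))$ is at most the mass of a child off the branch. These children are disjoint, so the branch contributes at most $P(I_0)$.

Removing the branch leaves a forest with disjoint roots and at most $W-1$ boxes per level. Repeat the argument in each of its trees. Each round costs at most $P(I_0)$, and nothing is left after $W$ rounds. ■

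## 7. Strong approximation of the spatial rank

We keep the setting of Section 6. Let $N_I$ be the number of observations in $I$, and put
$$S_I=N_{I^1}-p_IN_I,\qquad\tau_I=N_Ip_I(1-p_I),\qquad v_I=NP(I)p_I(1-p_I).$$

**Proposition 7.1.** *Let $J\ge1$. Jointly with the sample, one can construct independent variables $G_I\sim\mathcal N(0,v_I)$ such that, for every $x\in\mathbb R^n$ and $f\in\mathcal Z_x$,*
$$\mathbb E\exp\Big(c\sum_{j<J}\Big|\sum_{I\in\mathcal D_j}(S_I-G_I)d_I(f)\Big|\Big)\le e^{CJ}.$$

**Proof of Proposition 7.1.** *Step 1: construction.* We proceed level by level. Let $\mathcal F_j$ be generated by the counts in $\mathcal D_j$ and by the Gaussian vectors built at earlier levels. Given $\mathcal F_j$, the variables $S_I$, $I\in\mathcal D_j$, are independent centered binomials.

Use Proposition 5.3, with the vectors $u_I$ of Section 6.1, to couple them with $\tilde G\sim\mathcal N(0,\mathrm{diag}(\tau))$. Then use Lemma 5.1 to couple $\tilde G$ with $G\sim\mathcal N(0,\mathrm{diag}(v))$. Fresh randomization is used at each level. The conditional law of $G$ does not depend on $\mathcal F_j$, so all the $G_I$ are independent. Nothing in this construction depends on $x$ or $f$.

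Now fix $f\in\mathcal Z_x$. At level $j$, let $w$ be given by Lemma 6.1, and let $\Phi_{j,\mu}$ be the corresponding variable in (8). It is $\mathcal F_j$-measurable.

For $B\in\mathcal B_a$, the vector $Uw_B$ has at most $b^{na}$ nonzero entries. Proposition 5.3 and (12) therefore give, conditionally on $\mathcal F_j$,
$$\|(S-\tilde G,Uw)\|_q\le Cq\sum_a(1+a)\sum_{B\in\mathcal B_a}|w_B|\le Cq. \tag{16}$$

*Step 2: fixed thresholds.* Fix a set $\mathcal J\subset\{0,\dots,J-1\}$ and numbers $\mu_j\in\mathcal M$ for $j\in\mathcal J$. Put
$$\Phi=\sum_{j\in\mathcal J}\Phi_{j,\mu_j},\qquad m=\sum_{j\in\mathcal J}\mu_j.$$
Each $\Phi_{j,\mu_j}$ is the norm of a centered sum of $N$ independent vectors. By (6) and (7), its second moment is at most $\sum_Iv_I|\ell_I|^2\le C\mu_j$. Thus $\mathbb E\Phi\le Cm$.

Moving one observation from $z$ to $z'$ changes $\Phi$ by at most $\chi(z)+\chi(z')$, where
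$$\chi(z)=\sum_{j\in\mathcal J}\sum_{I\in\mathcal D_j}p_I\,|\ell_I|\,\mathbb I[z\in I].$$
By Lemma 6.3, we may apply (4) with $\omega_I=p_I\varpi_I$ and $a_I=|\ell_I|/\varpi_I$, taking $a_I=0$ at levels outside $\mathcal J$. By (7) and Lemma 6.2, we have $a_I\le C$, and then
$$N\,\mathbb E\chi(X)^q\le(Cq)^q\sum_{j\in\mathcal J}\sum_{I\in\mathcal D_j}\frac{v_I|\ell_I|^2}{\varpi_I}\le(Cq)^qm .$$
Summing the power series gives $N(\mathbb E\cosh(2c\chi(X))-1)\le m$ for a small $c$. So (3) gives $\mathbb Ee^{c\Phi}\le e^{Cm}$. Hence there is $C_1$, depending only on $n$, such that
$$\mathbb P\big[\Phi_{j,\mu_j}\ge C_1\mu_j\text{ for all }j\in\mathcal J\big]\le\exp\Big(-\sum_{j\in\mathcal J}\mu_j\Big). \tag{17}$$

*Step 3: random thresholds.* Let $\hat\mu_j$ be the least $\mu\in\mathcal M$ with $\Phi_{j,\mu}<C_1\mu$. It is $\mathcal F_j$-measurable, and it is finite because $|\ell_I|\le C$ for all $\mu$.

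If $\hat\mu_j=\mu_j>2$, then $\Phi_{j,\mu_j/4}\ge C_1\mu_j/4$. So (17), with $\mathcal J=\{j:\mu_j>2\}$, gives
$$\mathbb P[\hat\mu_j=\mu_j\text{ for all }j<J]\le\exp\Big(\frac J2-\frac14\sum_{j<J}\mu_j\Big).$$
Summing over all sequences $(\mu_j)\in\mathcal M^J$, we obtain
$$\mathbb E\exp\Big(\frac18\sum_{j<J}\hat\mu_j\Big)\le e^{CJ}. \tag{18}$$

Conditionally on $\mathcal F_j$, (8) with $\mu=\hat\mu_j$ gives $\|(\tilde G-G,Uw)\|_q\le C\sqrt{q\hat\mu_j}$ for every $q$. Let $E_j=|(S-G,Uw)|$ be the error at level $j$. Together with (16), this yields, for a small $c$,
$$\mathbb E\big[e^{2cE_j}\mid\mathcal F_j\big]\le Ce^{\hat\mu_j/8}.$$
Successive conditioning gives $\mathbb E\exp\sum_j(2cE_j-\hat\mu_j/8)\le C^J$. The Cauchy–Schwarz inequality and (18) complete the proof. ■

**Proof of Theorem 2.2.** Take $\rho$ and $L\le2L_N(P)$ as in Definition 2.1. By Fubini's theorem, some closed ball of radius $L\rho$ has mass at least $1-N^{-2}$. After a translation and a dilation, we may assume that $4L\rho=1$ and that this ball lies in $[0,1)^n$. Choose $J\le C\log(NL)$ such that the boxes of $\mathcal D_J$ have diameter at most $\rho/(8N)$.

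In each box of $\mathcal D_J$, select an atom of $P$ of largest mass, or any point if the box has no atom. Let $T$ send each box to its selected point, and send the complement of $[0,1)^n$ to one of the selected points. We claim that
$$\|f-f\circ T\|_{L^2(P)}^2\le C/N\qquad\text{for all }f\in\mathcal K. \tag{19}$$

Let $f$ be a component of $K(x-\cdot)$. Let $\Omega$ be the union of the boxes within distance $\rho/4$ of $x$. On $[0,1)^n\setminus\Omega$ we have $|f-f\circ T|\le1/N$. The set $\Omega$ has diameter less than $\rho$. If $m_0\ge0$ is the largest mass of a point in $\Omega$, then
$$(P(\Omega)-m_0)^2\le P(\Omega)^2-m_0P(\Omega)\le\mathbb P[X,X'\in\Omega,\ X\ne X']\le N^{-2}.$$
Hence $\mathbb P[X\in\Omega,\ TX\ne X]\le P(\Omega)-m_0\le1/N$. This proves (19).

Apply Proposition 7.1 to the sample $TX_1,\dots,TX_N$, whose law we call $P'$. This law charges at most one point in each box of $\mathcal D_J$. So every function $f$ has, in $L^2(P')$, the orthogonal expansion
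$$f-\int f\,dP'=\sum_{j<J}\sum_{I\in\mathcal D_j}d_I(f)\big(\mathbb I[\,\cdot\in I^1]-p_I\mathbb I[\,\cdot\in I]\big).$$
It follows that $N(P_N-P)(f\circ T)=\sum_IS_Id_I(f)$. It also follows that
$$\mathbb G_P(f\circ T):=N^{-1/2}\sum_IG_Id_I(f)$$
has the covariance of a $P$-bridge on functions of $T$. Extend it to a $P$-bridge by adding an independent Gaussian process on the orthogonal complement of these functions.

Write $\Delta(f)=N(P_N-P)f-\sqrt N\,\mathbb G_P(f)$. For $f\in\mathcal K$, Proposition 7.1 controls $\Delta(f\circ T)$. By (19) and Bernstein's inequality, $\mathbb Ee^{c|\Delta(f-f\circ T)|}\le C$. Therefore
$$\mathbb E\,e^{c|\Delta(f)|}\le(NL)^C\qquad\text{for all }f\in\mathcal K .$$
Take a union bound over an $N^{-1/2}$-net of $\mathcal K$ in $L^2(P)$, which can be chosen with at most $N^C$ elements. Then apply (5) with $\sigma=N^{-1/2}$. This proves the first assertion.

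Under (1), Markov's inequality gives $L_N(P)\le\max\big(2,(4AN^4)^{1/\alpha}\big)$. The second assertion follows. ■

## 8. Linear statistics, quantiles and optimality

In this section, constants may also depend on $P$.

**Proof of Corollary 2.3.** By Theorem 2.4 of [16], every probability measure $Q$ satisfies
$$\int\psi\,dQ=\int\big(R_Q(x),\mathscr L_n^*\psi(x)\big)\,dx .$$
By Proposition 5.1 of [16], $\mathscr L_n^*\psi$ is integrable. Taking for $Q$ a Dirac mass expresses $\psi$ as a Bochner integral, in $L^2(P)$, of the functions $K(x-\cdot)$. Hence
$$\psi\mapsto\int\big(\mathbb B_P(x),\mathscr L_n^*\psi(x)\big)\,dx$$
is a version of $\mathbb G_P$ on the Schwartz class. Applying the identity to $Q=P_N$ and to $Q=P$ gives the result. This argument is valid for any coupling. ■

**Proof of Corollary 2.4.** We derive a uniform Bahadur representation along the lines of [7, 14]. The map $R_P$ is a homeomorphism onto the open unit ball, with inverse $Q_P$ [17]. It is continuously differentiable, with positive definite Jacobian [16, Proposition 6.8 and the proof of Proposition 7.2].

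The observations are almost surely distinct. So the first-order condition gives $|R_{P_N}(Q_{P_N}(u))-u|\le1/N$. Since $\sup|R_{P_N}-R_P|=O_{\mathbb P}(N^{-1/2})$, it follows that
$$\sup_{|u|\le\beta}|Q_{P_N}(u)-Q_P(u)|=O_{\mathbb P}(N^{-1/2}).$$

Let $|x-y|\le h\le1/2$. Split each integral at distance $2h$ from $x$, and use $n\ge2$ and the boundedness of the density. This gives
$$\mathbb E|K(x-X)-K(y-X)|^2\le Ch^2\log\tfrac1h,\qquad|J_{R_P}(x)-J_{R_P}(y)|\le Ch\log\tfrac1h .$$
Apply these bounds with $h$ a large multiple of $N^{-1/2}$, together with (5) and Taylor's formula. Uniformly in $|u|\le\beta$, we obtain
$$J_{R_P}(Q_P(u))\big(Q_{P_N}(u)-Q_P(u)\big)+(R_{P_N}-R_P)(Q_P(u))=O_{\mathbb P}\Big(\frac{\log N}N\Big).$$
Condition (1) holds, so Theorem 2.2 concludes the proof. ■

The lower bound uses the fact that counts are nonnegative while Gaussian variables are not; compare [22].

**Proof of Proposition 2.5.** Fix a nonzero smooth function $\psi\ge0$ supported in the unit ball. Let $h^n=\delta\log N/N$, with $\delta\in(0,1)$ fixed. The given ball contains the disjoint supports of at least $cN/\log N$ functions $\psi_k=\psi((\cdot-x_k)/h)$. Since $\psi_k\ge0$,
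$$N(P_N-P)\psi_k\ge-C\delta\log N\quad\text{for every }k.$$

The family $\mathbb G_P(\psi_k)$ has the law of $W(\psi_k)-W(1)\int\psi_k\,dP$, where $W$ is the isonormal process on $L^2(P)$. The variables $\sqrt NW(\psi_k)$ are independent, with variance at least $c\delta\log N$. The terms $\sqrt NW(1)\int\psi_k\,dP$ tend to zero in probability, uniformly in $k$. Hence, with probability tending to one,
$$\min_k\sqrt N\,\mathbb G_P(\psi_k)\le-c\sqrt\delta\log N .$$
Corollary 2.3 holds for any coupling, so on this event $\|\mathscr L_n^*\psi\|_{L^1}\Delta_N\ge(c\sqrt\delta-C\delta)\log N$. It remains to take $\delta$ small. ■
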